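\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{One-bit compressive sensing with few thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a sparse vector $\vct{x}$ of unknown norm is observed through $m$ bits $\sign(\ip{\vct{a}_i}{\vct{x}}+b_i)$, where the $\vct{a}_i$ are Gaussian. The standard non-adaptive guarantees over a Euclidean ball use a new random shift $b_i$ for every measurement. We ask how many different shifts are needed. We show that if the shifts have $k$ distinct magnitudes, then the best uniform error over $s$-sparse vectors in the unit ball is $(s/m)^{1-2^{-k}}$, up to logarithmic factors. More precisely, we determine the number of measurements needed for accuracy $\delta$ up to an absolute constant, as a function of $k$, $\delta$, the dimension, the sparsity and the prior bounds on the norm. It follows that $\log_2\log(1/\delta)+O(1)$ shifts are necessary and sufficient to match unrestricted shifts. For effectively sparse vectors the optimal exponent is $(1-2^{-k})/3$, and a linear program attains it. This answers a question of Knudson, Saab and Ward: their $m^{-1/5}$ guarantee over the ball fails for a constant shift, whatever the decoder, and holds with two shifts.
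\end{abstract}

\section{Introduction}

One-bit compressive sensing, which originates in \cite{BB}, seeks to reconstruct a sparse or nearly sparse vector $\vct{x}\in\R^n$ from the signs of linear measurements $\ip{\vct{a}_i}{\vct{x}}$. These signs do not change when $\vct{x}$ is multiplied by a positive number. Knudson, Saab and Ward \cite{KSW} showed that the norm can be recovered as well if the comparator threshold is moved away from zero, so that one observes
\begin{equation}\label{eq:model}
y_i(\vct{x})=\sign(\ip{\vct{a}_i}{\vct{x}}+b_i),\qquad i=1,\dots,m.
\end{equation}
Here $\sign(t)=1$ for $t\ge0$ and $\sign(t)=-1$ otherwise. They considered two choices of shifts. Independent Gaussian shifts allow recovery on a whole ball, but the sensor must realize $m$ different thresholds. A constant shift is simpler to build, but their analysis of it needs a lower bound on $\|\vct{x}\|_2$. They suggested that the randomness of the shifts might be an artifact of the proof, and asked whether their theorem on the ball extends to a constant shift \cite[Section 1.3]{KSW}.

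These two choices are the ends of a scale, and we study the whole scale: \emph{what accuracy can a sensor reach with $k$ different thresholds?}

\subsection{Measurement Model and Objectives}

Unless stated otherwise, the $\vct{a}_i$ are independent standard Gaussian vectors, and they form the rows of a matrix $\vct{A}$. The shifts $\vct{b}=(b_i)_{i=1}^m$ are fixed before $\vct{A}$ is drawn, and the decoder knows both. We say that $\vct{b}$ has \emph{$k$ levels} if the numbers $|b_i|$ take at most $k$ distinct nonzero values. Our lower bounds therefore allow both signs of each level and any number of zero shifts. By conditioning, they also cover random shifts independent of $\vct{A}$.

We consider the sparse and the effectively sparse signals in an annulus,
\[
\mathcal{S}=\{\vct{x}:\|\vct{x}\|_0\le s,\ r\le\|\vct{x}\|_2\le R\},\qquad
\mathcal{K}=\{\vct{x}:\|\vct{x}\|_1\le\sqrt{s}\|\vct{x}\|_2,\ r\le\|\vct{x}\|_2\le R\}.
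\]
The case $r=0$ is the ball. The objective is uniform recovery: one draw of $\vct{A}$ should give Euclidean error at most $\delta$ for every signal in the class. Throughout, $4\le s\le n$ and $k\ge1$ are integers, $0\le r\le R/2$, and $0<\delta\le c_0R$ for a small absolute constant $c_0$. The cost of having only $k$ levels will be expressed through
\begin{equation}\label{eq:G}
r_0=\max\{r,\delta\},\qquad G=G_k=\Big(\frac{R}{r_0}\Big)^{1/(2^k-1)},\qquad \Gamma=\frac{G}{\sqrt{\log(eG)}}.
\end{equation}
Note that $1\le\Gamma\le G\le R/\delta$.

\subsection{Prior Work}

We quote earlier results with $R=1$.

{\bf Random shifts.} Our starting point is the following guarantee.

\begin{theorem}[Theorem 4 of \cite{KSW}, with $\tau=R=1$]\label{thm:KSW}
Let $r=0$ and $0<\delta<1/2$, and let the $b_i$ be independent standard Gaussian variables. If $m\ge C\delta^{-5}s\log^2(2n/s)$, then with probability exceeding $1-C\exp(-c\delta m)$ a convex program recovers every $\vct{x}\in\mathcal{K}$ with error at most $4\sqrt2\,\delta$.
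\end{theorem}

Dirksen and Mendelson \cite[Theorem 1.5]{DM} obtained better rates with uniformly distributed shifts, and also allowed subgaussian rows. In their result it suffices that
\begin{equation}\label{eq:DM}
m\gtrsim \delta^{-1}s\log\frac{en}{s\delta}\quad\text{for }\mathcal{S},\qquad\qquad
m\gtrsim\delta^{-3}s\log\frac{en}{s}\log\frac1\delta\quad\text{for }\mathcal{K}.
\end{equation}
Efficient algorithms reach these rates up to logarithmic factors \cite{JMPS,CY}.

{\bf A constant shift.} For $r>0$, Theorem 11 of \cite{KSW} estimates the norm uniformly on $\mathcal{S}$ from $m\gtrsim r^{-2}\delta^{-2}s\log(n/(s\delta r))$ measurements with one shift. That estimator only counts the negative bits and does not use $\vct{A}$.

{\bf Lower bounds.} Counting cells shows that the error for sparse signals is at least of order $s/m$; see \cite{JLBB} and \cite[Theorem 1]{CY}. For signals in a scaled $\ell_1$ ball, Chen, Mazumdar and Yuan \cite{CMY} recently proved a lower bound $(s/m)^{1/3}$, up to logarithmic factors, both without shifts and with uniform shifts. These bounds do not involve the number of levels, and they leave open whether a single level achieves \eqref{eq:DM}.

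\subsection{Contributions of this paper}

We give upper and lower bounds for every $k$. The main results are Theorem \ref{thm:sparse}, Theorem \ref{thm:eff} and Corollary \ref{cor:KSW}.

\begin{itemize}
\item {\bf\emph{Sparse signals.}} With the best choice of $k$ levels, the number of measurements needed on $\mathcal{S}$ is
\[
m\asymp\Gamma\,\frac{R}{\delta}\,s\log\frac{enR}{s\delta},
\]
with absolute constants in both directions. The lower bound holds even if only $\|\vct{x}\|_2$ is to be estimated. If zero shifts are also used, a polynomial-time decoder attains this bound up to logarithmic factors (Corollary \ref{cor:fast}).

\item {\bf\emph{Effectively sparse signals.}} On $\mathcal{K}$, in sufficiently high dimension, the number is $s(GR/\delta)^3$ up to logarithmic factors. It is attained by $\ell_1$ minimization subject to the sign constraints.
\end{itemize}

On the unit ball, and for fixed $k$, the optimal error is thus $(s/m)^\alpha$ up to logarithmic factors, with the following exponents $\alpha$. To our knowledge only the last column was known.
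\begin{center}
\begin{tabular}{l|cccc|c}
number of levels & $1$ & $2$ & $3$ & $k$ & uniform shifts\\ \hline
sparse & $1/2$ & $3/4$ & $7/8$ & $1-2^{-k}$ & $1$\\
effectively sparse & $1/6$ & $1/4$ & $7/24$ & $(1-2^{-k})/3$ & $1/3$
\end{tabular}
\end{center}
Since $1/6<1/5<1/4$, the rate in Theorem \ref{thm:KSW} needs exactly two levels.

The exponents come from two competing effects. A signal whose norm is much smaller than $\tau$ almost never crosses a threshold $\tau$. For a signal of norm $\rho$ much larger than $\tau$, the hyperplanes pass close to the origin, and changing the norm by $\delta$ flips only a fraction of order $\delta\tau/\rho^2$ of the bits. Suppose that a fraction $\delta/(GR)$ is needed. Then the level $\tau$ serves the norms between $\tau$ and $\sqrt{GR\tau}$, and the next level must take over from there. The value of $G$ in \eqref{eq:G} is the one for which $k$ iterations of $\tau\mapsto\sqrt{GR\tau}$ lead from $r_0$ to $R$.

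\subsection{Related work}

The same recursion, with a similar $\log\log$ threshold, governs batch sizes in bandit problems \cite{PRCS,GHRZ}. Our upper bounds combine the choice of levels with established tools for uniformity, namely the Vapnik--Chervonenkis inequality and the covering argument of \cite{DM}. Separation probabilities play a similar role in \cite{JLBB,CY}. For the lower bounds we find a radial segment that meets no hyperplane. We do this by the second moment method after symmetrizing the constraints, a device familiar from the symmetric perceptron \cite{APZ}. The idea of perturbing a coordinate vector by $\eta$ on about $s/\eta^2$ coordinates is taken from \cite{CMY}.

Thresholds that depend on earlier measurements permit much faster error decay \cite{BFNPW,SWY}. All our results concern non-adaptive thresholds.

\section{Preliminaries}

The letters $C,c,C_1,c_1,\dots$ denote positive absolute constants, and unnumbered ones may differ between occurrences. We write $[n]=\{1,\dots,n\}$, $\|\vct{x}\|_0$ for the size of the support of $\vct{x}$, and $d_H$ for the unnormalized Hamming distance. The standard Gaussian measure on $\R$ is $\gamma$. For a Borel set $W\subset\R$ we also use the larger quantity
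\[
\kappa(W)=\int_We^{-t^2/4}\,dt\ \ge\ \gamma(W).
\]
We call $W$ symmetric if $W=-W$. Dividing $\vct{x},\vct{b},r,\delta$ by $R$ leaves the bits unchanged, so \emph{we take $R=1$ in this section and in all proofs}.

Three lemmas are needed. The first bounds the probability that one measurement separates two signals with a margin.

\begin{lemma}\label{lem:sep}
Let $\|\vct{z}\|_2\le\|\vct{x}\|_2=1$ and $\|\vct{x}-\vct{z}\|_2\ge\eta$, where $0<\eta\le1$. Let $u>0$ and $0<w\le\eta\min\{u,1\}$. Then a standard Gaussian vector $\vct{a}$ satisfies
\[
\Prob\big(\ip{\vct{a}}{\vct{x}}\ge u+w/3\ \text{ and }\ \ip{\vct{a}}{\vct{z}}\le u-w/3\big)\ge cwe^{-u^2}.
\]
\end{lemma}

\begin{proof}
Write $\vct{x}-\vct{z}=\alpha\vct{x}+\beta\vct{v}$, where $\vct{v}$ is a unit vector orthogonal to $\vct{x}$ and $\beta\ge0$. Then $\alpha=1-\ip{\vct{x}}{\vct{z}}\ge0$ and $\alpha+\beta\ge\eta$, so $\alpha u+\beta\ge w$. The variables $g=\ip{\vct{a}}{\vct{x}}$ and $g'=\ip{\vct{a}}{\vct{v}}$ are independent standard Gaussians. If $u+w/3\le g\le u+2w/3$ and $g'\ge1$, then
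\[
\ip{\vct{a}}{\vct{z}}=g-\alpha g-\beta g'\le u+2w/3-(\alpha u+\beta)\le u-w/3.
\]
This event has probability at least $cwe^{-(u+1)^2/2}$, and $(u+1)^2/2\le u^2+1$.
\end{proof}

The second lemma shows that any $k$ levels serve some radius poorly.

\begin{lemma}\label{lem:gap}
Let $\vct{b}$ have $k$ levels and let $\lambda>0$. There exist $\rho\in[r_0,1/2]$ and closed symmetric sets $W_1,\dots,W_m\subset\R$, not depending on $\vct{A}$, with the following properties.
\begin{itemize}
\item[(a)] If $\ip{\vct{a}_i}{\vct{\theta}}\notin W_i$ for all $i$, then $\vct{y}(\rho\vct{\theta})=\vct{y}((\rho+3\delta)\vct{\theta})$.
\item[(b)] Each $W_i$ is either \emph{short}, meaning that its Lebesgue measure is at most $36\lambda\delta/G$, or \emph{remote}, meaning that $W_i\subset\{t:|t|\ge\lambda/4\}$.
\item[(c)] If $\lambda=12\sqrt{\log(eG)}$, then $\kappa(W_i)\le C_1\delta/\Gamma$ for all $i$.
\end{itemize}
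\end{lemma}

\begin{proof}
Put $\rho_j=2^{j-1}G^{1-2^j}$ and $t_j=2^{j/2}\lambda\rho_j$ for $j\ge0$. We first find $j$ such that $\rho=\rho_j$ lies in $[r_0,1/2]$ and every $i$ satisfies
\begin{equation}\label{eq:dichotomy}
|b_i|\le6\lambda\rho^2/G\qquad\text{or}\qquad|b_i|>2^{j/2}\lambda\rho.
\end{equation}
If $G<3$, take $j=0$. Then $\rho=1/2$, and the two alternatives cover all values of $|b_i|$. If $G\ge3$, the sequences $\rho_j$ and $t_j$ are decreasing, with $\rho_0=1/2$ and $\rho_k=2^{k-1}r_0\ge r_0$. One of the $k+1$ disjoint intervals $(t_{j+1},t_j]$, $0\le j\le k$, contains no $|b_i|$. For this $j$ we obtain \eqref{eq:dichotomy}, because
\[
t_{j+1}=2^{(5-j)/2}\lambda\rho_j^2/G\le6\lambda\rho_j^2/G.
\]

Now define
\[
W_i=\Big\{t:\frac{|b_i|}{\rho+3\delta}\le|t|\le\frac{|b_i|}{\rho}\Big\}.
\]
If $\ip{\vct{a}_i}{\vct{\theta}}\notin W_i$, the function $t\mapsto t\ip{\vct{a}_i}{\vct{\theta}}+b_i$ has no zero in $[\rho,\rho+3\delta]$. This proves (a).

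Put $u_i=|b_i|/\rho$. The Lebesgue measure of $W_i$ is at most $6\delta u_i/\rho$. Since $\delta\le\rho$, we also have $W_i\subset\{t:|t|\ge u_i/4\}$. Thus $W_i$ is short under the first alternative in \eqref{eq:dichotomy} and remote under the second, which proves (b).

For (c), the first alternative gives $\kappa(W_i)\le36\lambda\delta/G=432\delta/\Gamma$. Under the second, $u_i^2\ge144\cdot2^j\log(eG)$, so $e^{-u_i^2/128}\le G^{-2^j}\le2\rho/G$. Therefore
\[
\kappa(W_i)\le\frac{6\delta}{\rho}u_ie^{-u_i^2/64}\le\frac{C\delta}{\rho}e^{-u_i^2/128}\le\frac{2C\delta}{G}\le\frac{2C\delta}{\Gamma}.\qedhere
\]
\end{proof}

The third lemma produces a sparse direction that avoids all the sets $W_i$, even when a typical direction meets many of them.

\begin{lemma}\label{lem:avoid}
There is an absolute constant $c_1>0$ with the following property. Let $2\le d\le n$, and let $W_1,\dots,W_m$ be symmetric Borel sets that satisfy one of these conditions:
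\begin{itemize}
\item[(a)] $\gamma(W_i)\le1/2$ for all $i$, and $\sum_i\gamma(W_i)\le c_1d\log(en/d)$;
\item[(b)] $\kappa(W_i)\le p$ for all $i$, where $0<p\le c_1$ and $mp\le c_1d\log(1/p)$.
\end{itemize}
Then, with probability at least $0.9$, some $d$-sparse unit vector $\vct{\theta}$ has $\ip{\vct{a}_i}{\vct{\theta}}\notin W_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mu$ be a probability measure on the $d$-sparse unit vectors, and let $Z$ be the $\mu$-measure of the set of $\vct{\theta}$ with the required property. Put $p_i=\gamma(W_i)$, which is at most $1/2$ in both cases. Then $\E Z=\prod_i(1-p_i)$.

Let $V_i(q)$ be the covariance of $1_{W_i}(g)$ and $1_{W_i}(g')$, where $g,g'$ are jointly Gaussian, standard, and have correlation $q$. The function $1_{W_i}$ is even, so its Hermite expansion has only even terms. Hence
\[
V_i(q)=\sum_{l\ge1}\beta_{i,l}\,q^{2l},\qquad\beta_{i,l}\ge0,\qquad\sum_{l\ge1}\beta_{i,l}=p_i(1-p_i).
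\]
In particular $V_i(q)/q^2$ is nondecreasing in $|q|$, and $V_i(q)\le p_iq^2$. Now let $q=\ip{\vct{\theta}}{\vct{\theta}'}$ for independent $\vct{\theta},\vct{\theta}'\sim\mu$. The Cauchy--Schwarz inequality and the independence of the rows give
\begin{equation}\label{eq:second}
\frac1{\Prob(Z>0)}\le\frac{\E Z^2}{(\E Z)^2}=\E\prod_i\Big(1+\frac{V_i(q)}{(1-p_i)^2}\Big)\le\E\exp\Big(4\sum_iV_i(q)\Big).
\end{equation}
It remains to choose $\mu$ so that the right side is at most $10/9$.

In case (a), take $d$ disjoint blocks of $B=\lfloor n/d\rfloor$ coordinates. Independently in each block, place $\pm d^{-1/2}$ at a uniformly random position, with a random sign. Then $q$ is the average of $d$ independent copies of a variable $\xi$ with $\E e^{t\xi}=1+(\cosh t-1)/B$. Put $L=\log(eB)\ge\frac12\log(en/d)$. If $|t|\ge L/2$, then $\E e^{t\xi}\le e^{|t|}\le e^{2t^2/L}$. If $|t|\le L/2$, then
\[
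\frac{\cosh t-1}{B}\le\frac{t^2e^{|t|}}{2B}\le\frac{t^2}{2}e^{1-L/2}\le\frac{t^2}{L}.
\]
Thus $\E e^{tq}\le\exp(2t^2/(dL))$ for all $t$. With $\nu=4\sum_ip_i\le8c_1dL$ and an independent standard Gaussian $g$, the right side of \eqref{eq:second} is at most
\[
\E e^{\nu q^2}=\E e^{\sqrt{2\nu}\,gq}\le\E e^{4\nu g^2/(dL)}\le(1-64c_1)^{-1/2}.
\]
This is at most $10/9$ for small $c_1$.

In case (b), let $\mu$ be uniform on the unit sphere of the first $d$ coordinates. For $|q|<1$, the density of $(g,g')$ at $(t,t')$ is at most $e^{-(t^2+t'^2)/4}/(2\pi\sqrt{1-q^2})$. Therefore $V_i(q)\le p^2/(2\pi\sqrt{1-q^2})$. Applying this at $q^2=1-p$ and using the monotonicity of $V_i(q)/q^2$, we find
\[
V_i(q)\le p^{3/2}q^2\qquad\text{whenever }q^2\le1-p.
\]
For the remaining $q$ we use $V_i(q)\le p$. The even moments of $q$ are at most those of $g/\sqrt d$. Moreover, $1-q^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, so $\Prob(q^2>1-p)\le p^{(d-1)/2}\le p^{d/4}$. The right side of \eqref{eq:second} is therefore at most
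\[
\Big(1-\frac{8mp^{3/2}}d\Big)^{-1/2}+e^{4mp}p^{d/4}\le(1-8c_1)^{-1/2}+p^{d(1/4-4c_1)},
\]
where we used $\sqrt p\log(1/p)\le1$. Since $p\le c_1$, this too is at most $10/9$ for small $c_1$.
\end{proof}

\section{Main results}

We begin with the shifts used in both upper bounds. If $G_k<2$, we use fewer levels: we replace $k$ by the largest $k'$ with $G_{k'}\ge2$. It exists because $G_1\ge2$, and it satisfies $G_{k'}\le G_{k'+1}^3<8$. This replacement affects only the constants. In the upper bounds we may thus assume that $G\ge2$, and hence that $2^k\le1+\log_2(R/\delta)$.

Define the radii $\sigma_j=2^{-j}G^{1-2^j}R$ for $0\le j\le k$. They are decreasing and satisfy
\begin{equation}\label{eq:sigma}
\sigma_0=R,\qquad\sigma_k\le r_0/2,\qquad\sigma_{j-1}^2/\sigma_j=2^{2-j}GR.
\end{equation}
Given $\lambda\ge1$, split the measurements into $k$ groups of sizes $m_j\ge\lfloor2^{-j}m\rfloor$, and set
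\begin{equation}\label{eq:design}
b_i=-\lambda\sigma_j\qquad\text{for every $i$ in group $j\in[k]$.}
\end{equation}
For $k=1$ this is a constant shift. The hypotheses of our upper bounds imply $m\ge2^k$, so that $m_j\ge2^{-j-1}m$.

\subsection{Sparse signals}

We will use the Vapnik--Chervonenkis inequality for relative deviations. The following form is obtained from \cite[Theorem 5.1]{BBL} through $2\sqrt{ab}\le a/2+2b$.

\begin{theorem}[Vapnik--Chervonenkis]\label{thm:VC}
Let $\mathcal{F}$ be a family of measurable sets that cuts out at most $\Pi$ subsets from any $2N$ points. Draw $N$ independent points from a distribution $P$. Let $0<\varepsilon<1$ and $\Delta\ge\log(8\Pi/\varepsilon)$. With probability at least $1-\varepsilon$, every $F\in\mathcal{F}$ contains at least $NP(F)/2-2\Delta$ and at most $2NP(F)+4\Delta$ of the points.
\end{theorem}

Our first main result determines the number of measurements for sparse signals.

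\begin{theorem}\label{thm:sparse}
Put $M=\Gamma\,\dfrac R\delta\,s\log\dfrac{enR}{s\delta}$.
\begin{itemize}
\item[(i)] Let $m\ge CM$, and use the shifts \eqref{eq:design} with $\lambda=\sqrt{\log(eG)}$. With probability at least $1-\exp(-cm\delta/(\Gamma R))$, the following holds for all $\vct{x}\in\mathcal{S}$ and all $s$-sparse $\vct{z}$ with $\|\vct{z}\|_2\le R$:
\[
\|\vct{x}-\vct{z}\|_2>\delta\quad\Longrightarrow\quad d_H(\vct{y}(\vct{x}),\vct{y}(\vct{z}))\ge\frac{cm\delta}{\Gamma R}.
\]
In particular, every such $\vct{z}$ that is consistent with $\vct{y}(\vct{x})$ lies within $\delta$ of $\vct{x}$.
\item[(ii)] Let $m\le cM$, and let $\vct{b}$ be any shift vector with $k$ levels. With probability at least $0.9$, two vectors in $\mathcal{S}$ have the same measurements and have norms that differ by $3\delta$. On this event no decoder estimates $\vct{x}$, or even $\|\vct{x}\|_2$, to within $\delta$ on all of $\mathcal{S}$.
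\end{itemize}
\end{theorem}

\begin{proof}
We first show that each distant pair is separated by one of the groups with sufficient probability. We then make this uniform, and finally prove the lower bound.

\medskip\noindent{\bf Step (I)} For $j\in[k]$ let
\[
F_j(\vct{x},\vct{z})=\{\vct{a}:\sign(\ip{\vct{a}}{\vct{x}}-\lambda\sigma_j)\ne\sign(\ip{\vct{a}}{\vct{z}}-\lambda\sigma_j)\}.
\]
Take $\vct{x},\vct{z}$ as in (i) with $\|\vct{x}-\vct{z}\|_2>\delta$, and put $\rho=\max\{\|\vct{x}\|_2,\|\vct{z}\|_2\}$. Then $\max\{r,\delta/2\}\le\rho\le1$. By \eqref{eq:sigma}, there is $j\in[k]$ with $\sigma_j\le\rho\le\sigma_{j-1}$. Apply Lemma \ref{lem:sep} to $\vct{x}/\rho$ and $\vct{z}/\rho$, the longer vector first, with
\[
\eta=\frac{\delta}{2\rho},\qquad u=\frac{\lambda\sigma_j}{\rho}\le\lambda,\qquad w=\eta\min\{u,1\}.
\]
If $u\le1$, the lemma and \eqref{eq:sigma} give
\[
\Prob(\vct{a}\in F_j(\vct{x},\vct{z}))\ge\frac{c\delta\lambda\sigma_j}{\rho^2}\ge\frac{c\,2^{j-2}\delta\lambda}{G}.
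\]
If $u>1$, then $\rho<\lambda\sigma_j\le2^{-j}\lambda/G$ and $e^{-u^2}\ge1/(eG)$. Using also $\lambda^2\le G$, we obtain
\[
\Prob(\vct{a}\in F_j(\vct{x},\vct{z}))\ge\frac{c\delta}{\rho G}\ge\frac{c\,2^j\delta}{\lambda}\ge\frac{c\,2^j\delta\lambda}{G}.
\]
In both cases the probability is at least $2^jp$, where $p=c_2\delta/\Gamma$.

\medskip\noindent{\bf Step (II)} Fix $j$, and consider the family of all $F_j(\vct{x},\vct{z})$ with $\vct{x}$ and $\vct{z}$ both $s$-sparse. As $\vct{x}$ ranges over a fixed coordinate subspace of dimension $s$, the sets $\{\vct{a}:\ip{\vct{a}}{\vct{x}}\ge\lambda\sigma_j\}$ form a class of VC dimension at most $s$. By Sauer's lemma, our family cuts out at most
\[
\Pi=(en/s)^{2s}(2em/s)^{2s}
\]
subsets from $2m$ or fewer points. Since $p\ge c_2\delta^2$ and $m/s=(pm/s)/p$,
\begin{equation}\label{eq:growth}
\log(8\Pi)\le Cs\log\frac{en}{s\delta}+2s\log\frac{pm}{s}\le\frac{pm}{100},
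\end{equation}
provided that $m/M$ exceeds a sufficiently large constant. Apply Theorem \ref{thm:VC} to each group with $\varepsilon=e^{-pm/100}$ and $\Delta=pm/50$. The total failure probability is at most $k\varepsilon\le e^{-pm/200}$. Outside the failure event, every pair from Step (I) satisfies
\begin{equation}\label{eq:hamming}
d_H(\vct{y}(\vct{x}),\vct{y}(\vct{z}))\ge\frac{m_j2^jp}{2}-2\Delta\ge\frac{pm}{4}-\frac{pm}{25}\ge\frac{pm}{5}.
\end{equation}
This proves (i).

\medskip\noindent{\bf Step (III)} For (ii), take $\rho$ and $W_i$ from Lemma \ref{lem:gap} with $\lambda=12\sqrt{\log(eG)}$. Then $\kappa(W_i)\le p':=C_1\delta/\Gamma$. If $c_0$ is small enough, $p'\le\min\{c_1,1/2\}$ and $\log(1/\delta)\le2\log(1/p')$. The assumption $m\le cM$ now gives
\[
mp'\le cC_1s\Big(\log\frac{en}s+\log\frac1\delta\Big)\le3cC_1s\max\Big\{\log\frac{en}s,\ \log\frac1{p'}\Big\}.
\]
For small $c$, one of the two conditions of Lemma \ref{lem:avoid} holds with $d=s$. With probability at least $0.9$, that lemma provides an $s$-sparse unit vector $\vct{\theta}$ that avoids all the $W_i$. The vectors $\rho\vct{\theta}$ and $(\rho+3\delta)\vct{\theta}$ belong to $\mathcal{S}$, and by Lemma \ref{lem:gap}(a) they have the same measurements.
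\end{proof}

We record some consequences.

\begin{remark}[Number of levels]
With $k=m$, part (ii) covers arbitrary shifts. The factor lost by using only $k$ levels is therefore of order $\Gamma$. It is bounded exactly when $2^k\gtrsim\log(R/r_0)$, so $\log_2\log(R/r_0)+O(1)$ levels are necessary and sufficient. For example, if $R/r_0=2^{15}$, then $G_1=32768$, $G_2=32$, $G_3\approx4.4$ and $G_4=2$.
\end{remark}

\begin{remark}[One level]
For $k=1$ and $\delta\le r$, the optimal number of measurements is of order
\[
\frac{R^2}{r\delta\sqrt{\log(eR/r)}}\,s\log\frac{enR}{s\delta}.
\]
A decoder that uses $\vct{A}$ thus replaces the factor $R^4r^{-2}\delta^{-2}$ of \cite[Theorem 11]{KSW} by its square root, and it recovers the direction from the same bits.
\end{remark}

\begin{remark}[Multi-bit quantizers]
Suppose that every measurement is compared with all $k$ levels, with both signs. Step (III) still applies if each $W_i$ is replaced by the union of the sets belonging to the $k$ levels, and $p'$ by $kp'$. Hence (ii) remains true with $c$ and $c_0$ depending on $k$. In particular, no undithered scalar quantizer with a fixed number of thresholds achieves the error exponent $1$ on the ball.
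\end{remark}

Searching for a consistent sparse vector is not efficient. The next result reduces decoding to the classical problem of estimating the direction.

\begin{cor}\label{cor:fast}
Use the shifts of Theorem \ref{thm:sparse}(i), with $m\ge CkM$. With probability at least $1-\exp(-cm\delta/(k\Gamma R))$, the following holds for every $\vct{x}=\rho\vct{\theta}\in\mathcal{S}$, where $\rho=\|\vct{x}\|_2$ and $\|\vct{\theta}\|_2=1$. Let $\hat{\vct{\theta}}$ be any $s$-sparse unit vector with $\|\hat{\vct{\theta}}-\vct{\theta}\|_2\le c\delta/(\Gamma R)$, and let $\hat\rho$ minimize $d_H(\vct{y}(t\hat{\vct{\theta}}),\vct{y}(\vct{x}))$ over $t\in[0,R]$. Then $\|\hat\rho\hat{\vct{\theta}}-\vct{x}\|_2\le\delta$.
\end{cor}

\begin{proof}
As before we may assume $G\ge2$, so that $k\le1/\delta$. The larger value of $m$ then improves the right side of \eqref{eq:growth} to $pm/(100k)$. We can therefore repeat Step (II) with $\varepsilon=e^{-pm/(100k)}$ and $\Delta=pm/(50k)$.

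Suppose that $\|\hat{\vct{\theta}}-\vct{\theta}\|_2\le p/20$. Write the two unit vectors as $(\cos\phi)\vct{v}\pm(\sin\phi)\vct{v}'$, with $\vct{v},\vct{v}'$ orthonormal and $2\sin\phi=\|\hat{\vct{\theta}}-\vct{\theta}\|_2$. A measurement with shift $b$ separates $\rho\vct{\theta}$ from $\rho\hat{\vct{\theta}}$ only if $\rho>0$ and
\[
|(\cos\phi)\ip{\vct{a}}{\vct{v}}+b/\rho|\le(\sin\phi)|\ip{\vct{a}}{\vct{v}'}|.
\]
This has probability at most $(2/\pi)\tan\phi\le p/20$. Summing the upper estimate of Theorem \ref{thm:VC} over the groups gives
\[
d_H(\vct{y}(\hat\rho\hat{\vct{\theta}}),\vct{y}(\vct{x}))\le d_H(\vct{y}(\rho\hat{\vct{\theta}}),\vct{y}(\vct{x}))\le\frac{pm}{10}+4k\Delta<\frac{pm}5.
\]
The conclusion follows from \eqref{eq:hamming}.
\end{proof}

The function minimized in the corollary is piecewise constant with at most $m$ breakpoints, so $\hat\rho$ is found by sorting. By \cite{MM}, normalized binary iterative hard thresholding finds an $s$-sparse unit vector within $\epsilon$ of $\vct{\theta}$ in polynomial time. It succeeds uniformly in $\vct{\theta}$, with high probability, from $\epsilon^{-1}s\,\mathrm{polylog}(n/\epsilon)$ unshifted Gaussian measurements. Taking $\epsilon=c\delta/(\Gamma R)$ gives a polynomial-time scheme with $k$ levels whose number of measurements is $M$ up to logarithmic factors.

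If the rows could have arbitrary lengths, rescaling them would simulate any shifts. Once the lengths are equal, the factor $\Gamma R/\delta$ is unavoidable for every matrix when $s=n$.

\begin{prop}\label{prop:rows}
Let $\vct{a}_1,\dots,\vct{a}_m$ be arbitrary vectors of the same nonzero length, and let $\vct{b}$ have $k$ levels. If $m\le c\Gamma R/\delta$, then two vectors in the annulus $r\le\|\vct{x}\|_2\le R$ have the same measurements and have norms that differ by $3\delta$.
\end{prop}

\begin{proof}
Rescale $\vct{A}$ and $\vct{b}$ so that the common length is $\sqrt n$, and let $\vct{\theta}$ be uniform on the unit sphere. For $|t|\le\sqrt n$, the density of $\ip{\vct{a}_i}{\vct{\theta}}$ at $t$ is at most
\[
(2\pi)^{-1/2}(1-t^2/n)^{(n-3)/2}\le2e^{-t^2/2}.
\]
For the sets in Lemma \ref{lem:gap}(c), the probability that $\ip{\vct{a}_i}{\vct{\theta}}\in W_i$ for some $i$ is thus at most $2C_1m\delta/\Gamma<1$. Now apply Lemma \ref{lem:gap}(a).
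\end{proof}

\subsection{Effectively sparse signals and linear programming}

For $\vct{x}\in\mathcal{K}$ we reconstruct by the linear program
\begin{equation}\label{eq:LP}
\min_{\vct{z}\in\R^n}\|\vct{z}\|_1\quad\text{subject to}\quad y_i(\vct{x})\,(\ip{\vct{a}_i}{\vct{z}}+b_i)\ge0,\quad i\in[m].
\end{equation}
Unlike the programs in \cite{PV,KSW}, it has no normalizing constraint. Its analysis uses a uniform version of Lemma \ref{lem:sep}, which we prove by the method of \cite{DM}. Put
\[
T=\{\vct{x}:\|\vct{x}\|_1\le\sqrt s,\ \|\vct{x}\|_2\le1\},\qquad D=s\log(en/s).
\]
The Gaussian width $\E\sup_{\vct{x}\in T}\ip{\vct{a}}{\vct{x}}$ is at most $C\sqrt D$ \cite{PV2}. For the inequalities of Sudakov and Chevet and for Gaussian concentration, see \cite{V}.

\begin{lemma}\label{lem:unif}
Let $0<w\le1$ and $N\ge Cw^{-3}D\log(e/w)$. With probability at least $1-2e^{-cNw}$, the following holds. For all $\vct{x},\vct{z}\in T$ and $u\in(0,1]$ with $\|\vct{x}\|_2=1$ and $u\min\{1,\|\vct{x}-\vct{z}\|_2\}\ge w$, there is $i\in[N]$ such that $\ip{\vct{a}_i}{\vct{x}}>u>\ip{\vct{a}_i}{\vct{z}}$.
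\end{lemma}

\begin{proof}
Let $\mathcal{T}$ be the set of triples $(\vct{x},\vct{z},u)$ in the statement. Put $w'=c_3w/\sqrt{\log(e/w)}$, with $c_3\le1/6$ to be chosen. By Sudakov's inequality, $T$ can be covered by $\exp(CD/w'^2)$ sets of diameter at most $w'$. Hence there is a set $\mathcal{N}\subset\mathcal{T}$ with $\log|\mathcal{N}|\le CD/w'^2$ such that every triple in $\mathcal{T}$ is within $w'$ of some member of $\mathcal{N}$ in each of its three components.

For a fixed triple, the event in Lemma \ref{lem:sep} has probability at least $c_4w$. Put $J=\lfloor c_4Nw/4\rfloor$. By the Chernoff bound, with probability at least $1-|\mathcal{N}|e^{-c_4Nw/8}$, every $(\vct{x}_0,\vct{z}_0,u_0)\in\mathcal{N}$ has at least $2J$ indices $i$ with
\begin{equation}\label{eq:margin}
\ip{\vct{a}_i}{\vct{x}_0}\ge u_0+w/3,\qquad\ip{\vct{a}_i}{\vct{z}_0}\le u_0-w/3.
\end{equation}

Next let $H=\{\vct{h}\in T-T:\|\vct{h}\|_2\le w'\}$. For a set $I$ of $J$ rows, the quantity $\sup_{\vct{h}\in H}\|\vct{A}_I\vct{h}\|_2$ is a $w'$-Lipschitz function of the submatrix $\vct{A}_I$. By Chevet's inequality, its mean is at most $C(\sqrt D+w'\sqrt J)$. There are at most $(eN/J)^J$ such sets $I$. Gaussian concentration and a union bound show that, with probability at least $1-e^{-J}$,
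\[
\max_{|I|=J}\ \sup_{\vct{h}\in H}\|\vct{A}_I\vct{h}\|_2\le C\sqrt D+Cw'\sqrt{J\log(eN/J)}<\frac{w\sqrt J}{6}.
\]
For the last inequality, note that $\log(eN/J)\le C\log(e/w)$, choose $c_3$ small, and then take the constant in the hypothesis large. This choice also ensures $\log|\mathcal{N}|\le c_4Nw/16$, so both events hold with the stated probability.

On these events, each $\vct{h}\in H$ has fewer than $J$ indices with $|\ip{\vct{a}_i}{\vct{h}}|\ge w/6$. Given $(\vct{x},\vct{z},u)\in\mathcal{T}$, take a nearby $(\vct{x}_0,\vct{z}_0,u_0)\in\mathcal{N}$. Some index satisfying \eqref{eq:margin} has both $|\ip{\vct{a}_i}{\vct{x}-\vct{x}_0}|<w/6$ and $|\ip{\vct{a}_i}{\vct{z}-\vct{z}_0}|<w/6$. Since $|u-u_0|\le w/6$, this index has the required property.
\end{proof}

\begin{theorem}\label{thm:eff}
\leavevmode
\begin{itemize}
\item[(i)] Use the shifts \eqref{eq:design} with $\lambda=1$, and suppose that
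\[
m\ge C\Big(\frac{GR}\delta\Big)^3s\log\frac{en}s\,\log\frac R\delta.
\]
With probability at least $1-\exp(-cm\delta/(GR))$, for every $\vct{x}\in\mathcal{K}$, every solution $\vct{x}^\sharp$ of \eqref{eq:LP} satisfies $\|\vct{x}^\sharp-\vct{x}\|_2\le\delta$.
\item[(ii)] Let $\vct{b}$ be any shift vector with $k$ levels, and suppose that
\[
n\ge s\Big(\frac{GR}\delta\Big)^2\qquad\text{and}\qquad m\log^{3/2}(em)\le c\,s\Big(\frac{GR}\delta\Big)^3.
\]
With probability at least $3/4$, two vectors in $\mathcal{K}$ have the same measurements and have norms that differ by $3\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $w_j=2^{j-5}\delta/G$, so that $\delta^2/16\le w_j\le1$ for $j\in[k]$. Since $m_j\ge2^{-j-1}m$, Lemma \ref{lem:unif} applies to group $j$ with $w=w_j$. Its conclusion holds for all groups except with probability $2ke^{-cm\delta/G}$, and the factor $2k$ can be absorbed by decreasing $c$.

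Suppose that on this event $\|\vct{x}^\sharp-\vct{x}\|_2>\delta$. Let $\vct{z}$ be the point at distance $\delta$ from $\vct{x}$ on the segment to $\vct{x}^\sharp$. Both endpoints are feasible for \eqref{eq:LP}, so $\vct{z}$ is feasible. By optimality and convexity,
\[
\|\vct{z}\|_1\le\|\vct{x}\|_1\le\sqrt s\|\vct{x}\|_2.
\]
Put $\rho=\max\{\|\vct{x}\|_2,\|\vct{z}\|_2\}\in[r_0/2,2]$. Then $\vct{x}/\rho$ and $\vct{z}/\rho$ belong to $T$, and one of them is a unit vector. Choose $j\in[k]$ with $\sigma_j\le\rho\le2\sigma_{j-1}$, and put $u=\sigma_j/\rho\le1$. By \eqref{eq:sigma},
\[
u\min\{1,\delta/\rho\}\ge\frac{\delta\sigma_j}{2\rho^2}\ge\frac{\delta\sigma_j}{8\sigma_{j-1}^2}=w_j.
\]
Lemma \ref{lem:unif} gives an index $i$ in group $j$ for which $\ip{\vct{a}_i}{\vct{x}}+b_i$ and $\ip{\vct{a}_i}{\vct{z}}+b_i$ are nonzero and have opposite signs. This contradicts the feasibility of $\vct{z}$.

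(ii) Apply Lemma \ref{lem:gap} with $\lambda=C_2\sqrt{\log(em)}$, where $C_2\ge1$ is a large constant. Put $w=18\lambda\delta/G$, so that short sets have Lebesgue measure at most $2w$. The hypothesis gives $mw^3\le c_5s$, where $c_5$ can be made as small as we wish after $C_2$ is fixed.

If $w\ge1/8$, then $m\le512c_5s<s$. The kernel of $\vct{A}$ then contains an $s$-sparse unit vector, and all its multiples have the same measurements. We may therefore assume $w<1/8$. Put
\[
\eta=4w<1/2,\qquad d=\lfloor s/(4\eta^2)\rfloor.
\]
Then $d\ge s$ and $d\ge s/(128w^2)$. Also $d<sG^2/\delta^2\le n$. We look for a direction of the form
\[
\vct{\theta}=\sqrt{1-\eta^2}\,\vct{e}_1+\eta\vct{v},
\]
where $\vct{v}$ is a $d$-sparse unit vector supported in $\{2,\dots,n\}$. Every such $\vct{\theta}$ is a unit vector, and
\[
\|\vct{\theta}\|_1\le1+\eta\sqrt d\le1+\sqrt s/2\le\sqrt s.
\]

Put $\xi_i=\sqrt{1-\eta^2}\,a_{i,1}$, and define the symmetric sets
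\[
W_i'=\{t:\xi_i+\eta t\in W_i\ \text{ or }\ \xi_i-\eta t\in W_i\}.
\]
They depend only on the first column of $\vct{A}$. If $g$ is an independent standard Gaussian, then $\xi_i\pm\eta g$ is standard Gaussian. Hence $\E\gamma(W_i')\le2\gamma(W_i)$.

If $W_i$ is short, then $W_i'$ has Lebesgue measure at most $4w/\eta=1$, so $\gamma(W_i')\le1/2$. Moreover $\E\gamma(W_i')\le2w$. By Markov's inequality, with probability at least $0.99$,
\[
\sum_{W_i\text{ short}}\gamma(W_i')\le200mw\le25600\,c_5d\le c_1d/2.
\]
If $W_i$ is remote, then $\E\gamma(W_i')\le4e^{-\lambda^2/32}$. For large $C_2$ it follows that, with probability at least $0.99$,
\[
\sum_{W_i\text{ remote}}\gamma(W_i')\le400me^{-\lambda^2/32}\le\min\{1,c_1\}/2.
\]
Condition on a first column for which both estimates hold. The sets $W_i'$ then satisfy condition (a) of Lemma \ref{lem:avoid} for the remaining $n-1\ge d$ columns. With conditional probability at least $0.9$, some admissible $\vct{v}$ has $\ip{\vct{a}_i}{\vct{v}}\notin W_i'$ for all $i$, and hence $\ip{\vct{a}_i}{\vct{\theta}}\notin W_i$ for all $i$. By Lemma \ref{lem:gap}(a), the vectors $\rho\vct{\theta}$ and $(\rho+3\delta)\vct{\theta}$ in $\mathcal{K}$ have the same measurements. The overall probability is at least $0.98\cdot0.9>3/4$.
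\end{proof}

We can now answer the question of \cite{KSW}.

\begin{cor}\label{cor:KSW}
Let $R=1$.
\begin{itemize}
\item[(a)] Theorem \ref{thm:KSW} becomes false if the Gaussian shifts are replaced by a constant shift. This is so for every decoder, even if the shift is chosen as a function of $m,n,s$ and $\delta$.
\item[(b)] For $r=0$, two deterministic shifts and $m\ge C\delta^{-4}s\log(en/s)\log(1/\delta)$ measurements suffice for \eqref{eq:LP} to recover all of $\mathcal{K}$ to within $\delta$, with probability at least $1-\exp(-c\delta^{4/3}m)$.
\item[(c)] For $r\ge\delta$, the constant shift $-r/2$ and $m\ge C(r\delta)^{-3}s\log(en/s)\log(1/\delta)$ measurements suffice for the same conclusion, with probability at least $1-\exp(-cr\delta m)$.
\end{itemize}
\end{cor}

\begin{proof}
Parts (b) and (c) are Theorem \ref{thm:eff}(i) with $k=2$, $G=\delta^{-1/3}$, and with $k=1$, $G=1/r$, respectively.

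For (a), take $r=0$, $k=1$, $s=4$ and $n=\lceil4\delta^{-4}\rceil$, so that $G=1/\delta$. A constant-shift version of Theorem \ref{thm:KSW} would give uniform error $\delta$ from $m=\lceil C\delta^{-5}\log^2(1/\delta)\rceil$ measurements, with probability tending to one as $\delta\to0$. But then $m\log^{3/2}(em)=o(\delta^{-6})$, which contradicts Theorem \ref{thm:eff}(ii).
\end{proof}

\section{Conclusions}

For signals of unknown norm, the number of distinct thresholds determines the error exponent of Gaussian one-bit compressive sensing. With $k$ levels, the exponent over a ball is $1-2^{-k}$ times the exponent for unrestricted shifts, for both sparse and effectively sparse signals. Random shifts are unnecessary, but a constant shift loses half of the exponent, and about $\log_2\log(R/\delta)$ deterministic levels are needed to remove the loss.

Our bounds match up to absolute constants for sparse signals, and only up to logarithmic factors for effectively sparse signals. We also do not know whether the lower bound for arbitrary rows in Proposition \ref{prop:rows} can be multiplied by $n$, as it can for Gaussian rows.

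\end{document}
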